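\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{lmodern,microtype,mathtools,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\setlist{nosep,leftmargin=3em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corr}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\kk}{\mathbb{K}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\hh}{\mathbb{H}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\FU}{F_{\mathrm U}}
\newcommand{\FH}{F_{\mathrm H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
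\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ran}{ran}
\allowdisplaybreaks

\begin{document}
\title[A converse to Uhlmann's theorem]{A converse to Uhlmann's theorem\\[0.5ex]
(with application to $p$-Bures--Wasserstein distances)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Uhlmann's theorem, quantum fidelity, Bures--Wasserstein distance, Procrustes distance, tree comparison, positive semidefinite block matrices}

\begin{abstract}
The Bures--Wasserstein distance is a transport distance, a Procrustes distance and, by Uhlmann's theorem, a distance between sets of purifications. We ask which of its unitarily invariant relatives have any such description, allowing arbitrary lifts to arbitrary Hilbert spaces. We prove that a fidelity that is additive over direct sums is a maximal overlap if and only if it is a convex combination of the Uhlmann and Holevo fidelities. Among fidelities that are multiplicative over tensor products, only these two remain. The same classification governs isometric embeddings into Wasserstein spaces and into quotients of Hilbert spaces. In particular, the $p$-Bures--Wasserstein metric is a Wasserstein distance in every dimension only for $p=1$ and $p=2$.
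\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
Fix $\kk=\reals$ or $\kk=\mathbb C$. Padding with zeros makes the cones $\pp_n$ of $n\times n$ positive semidefinite matrices over $\kk$ an increasing family, with union $\pp$. By a \emph{fidelity} we mean a symmetric function $F:\pp\times\pp\to\reals$ such that
\begin{enumerate}[label=(F\arabic*)]
\item $F(UAU^*,UBU^*)=F(A,B)$ for unitary $U$;
\item $F(sA,B)=\sqrt s\,F(A,B)$ for $s\ge0$;
\item $F(A,B)=\tr A^{1/2}B^{1/2}$ whenever $AB=BA$.
\end{enumerate}
Thus $F$ is any unitarily invariant extension of the classical Bhattacharyya coefficient to density matrices, continued to the cone by scaling. We call $F$ \emph{additive} or \emph{multiplicative} if, respectively,
\[
 F(A\oplus A',B\oplus B')=F(A,B)+F(A',B'),\qquad
 F(A\otimes A',B\otimes B')=F(A,B)F(A',B').
\]
The associated squared distance is $d_F(A,B)^2:=\tr A+\tr B-2F(A,B)$. For every $p>0$,
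\begin{equation}\label{eq:Fp}
 F_p(A,B):=\norm{A^{1/(2p)}B^{1/(2p)}}_p^p
\end{equation}
is an additive and multiplicative fidelity, and $D_p(A,B):=d_{F_p}(A^p,B^p)$ is the \emph{$p$-Bures--Wasserstein distance}. \citet{sra} and, independently, \citet{vuong} proved that $D_p$ is a metric for $1\le p\le2$. The endpoints of this range give the fidelities of \citet{uhlmann} and \citet{holevo},
\[
 \FU(A,B):=\norm{A^{1/2}B^{1/2}}_1,\qquad \FH(A,B):=\tr A^{1/2}B^{1/2}.
\]

At both endpoints the triangle inequality is inherited from a Hilbert space. We say that $F$ has the \emph{Uhlmann property} if, for every $n$, there are a Hilbert space and nonempty sets $\Pi(A)$ of vectors of squared norm $\tr A$, one for each $A\in\pp_n$, such that
\begin{equation}\label{eq:uhlmann}
 F(A,B)=\sup_{y\in\Pi(B)}\re\ip xy\qquad\text{for every }x\in\Pi(A).
\end{equation}
Uhlmann's theorem says that $\FU$ has this property, with $\Pi(A)$ the set of purifications of $A$. For $\FH$ one takes $\Pi(A)=\{A^{1/2}\}$. In general the sets $\Pi(A)$ need not be related to purifications, and we assume no continuity or equivariance. Our main result is that this freedom produces nothing new beyond mixtures of the two examples.

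\begin{theorem}[Converse to Uhlmann's theorem]\label{thm:main}
An additive fidelity $F$ has the Uhlmann property if and only if
\begin{equation}\label{eq:mixture}
 F=\theta\FU+(1-\theta)\FH\qquad\text{for some }\theta\in[0,1].
\end{equation}
\end{theorem}

\begin{theorem}[Multiplicative fidelities]\label{thm:mult}
A multiplicative fidelity has the Uhlmann property if and only if it is $\FU$ or $\FH$.
\end{theorem}

Earlier characterizations of $\FU$ rest on monotonicity under quantum channels. It is extremal among monotone functions with prescribed values on pure states or on commuting states; see \citet{alberti} and \citet{matsumoto}. \citet{afham} write their generalized fidelities as overlaps of particular purifications, without a maximization. The closest rigidity theorem we know is due to \citet{gibilisco}: the Riemannian metric of $\FH$ is the only monotone metric obtained by pulling back the Hilbert--Schmidt metric through a map $A\mapsto f(A)$. Theorems~\ref{thm:main} and~\ref{thm:mult} allow arbitrary set-valued lifts and make no use of channels.

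\subsection{Transport distances and block matrices}
Besides \eqref{eq:uhlmann}, the Bures--Wasserstein distance has a transport description and a Procrustes description \citep{olkin,bhatia}. These are just as rigid.

\begin{theorem}[Transport and Procrustes forms]\label{thm:equiv}
For an additive or multiplicative fidelity $F$, each of the following is equivalent to the Uhlmann property.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $n$ there are probability measures $\mu_A$, $A\in\pp_n$, with finite second moments on a separable Hilbert space, such that $W_2(\mu_A,\mu_B)^2=d_F(A,B)^2$.
\item For every $n$ there are points $x_A$, $A\in\pp_n$, of a Hilbert space and a group $\Gamma$ of its isometries such that $\inf_{\gamma\in\Gamma}\norm{x_A-\gamma x_B}^2=d_F(A,B)^2$.
\item For all $A_1,\dots,A_m\in\pp$ and every real $m\times m$ matrix $S\succeq0$ whose negative entries form a forest on $\{1,\dots,m\}$,
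\begin{equation}\label{eq:forest}
 \sum_{i,j=1}^mS_{ij}F(A_i,A_j)\ge0.
\end{equation}
\end{enumerate}
\end{theorem}

Condition (iii) is a many-block form of the conjecture of \citet{lin} that $[\norm{H_{ij}}_p^p]\succeq0$ for positive semidefinite $3\times3$ block matrices and $1\le p\le2$. If $S$ has rank one, its negative entries form a complete bipartite graph, so the forest must be a star. For $F_p$ with $1\le p\le 2$, this case of \eqref{eq:forest} is the multipoint support inequality of \citet{sra}, which is also Proposition~2.3 of \citet{vuong}. It implies the conjecture, the triangle inequality for $D_p$, and Sra's variance inequality. The higher-rank inequalities single out the endpoints.

\begin{corr}[The $p$-Bures--Wasserstein distance]\label{cor:Dp}
Let $p>0$ and $p\notin\{1,2\}$. For all sufficiently large $n$, the space $(\pp_n,D_p)$ embeds isometrically neither in the $2$-Wasserstein space over a separable Hilbert space nor in a quotient of a Hilbert space by a group of isometries. Moreover,
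\[
 \sum_{i,j}S_{ij}\norm{H_{ij}}_p^p<0
\]
for some block matrix $[H_{ij}]\succeq0$ and some real $S\succeq0$ whose negative entries form a forest. For $p\in\{1,2\}$ every such sum is nonnegative.
\end{corr}

\subsection{Notation and elementary facts}\label{sec:notation}
Vectors $u,v,\dots$ lie in $\kk^\infty:=\bigcup_n\kk^n$, and $[u]:=uu^*$. The Hermitian $n\times n$ matrices form the real inner product space $\hh_n$, and $\hh:=\bigcup_n\hh_n$. Hilbert spaces that receive lifts are regarded as real. It is convenient to work with square roots, so we put
\[
 \Phi(a,b):=F(a^2,b^2),\qquad a,b\in\pp.
\]
This function is homogeneous of degree one in each argument and equals $\tr ab$ on commuting pairs. By (F1) and (F2), there is a function $\varphi$ on $[0,1]$, with $\varphi(0)=0$ and $\varphi(1)=1$, such that
\begin{equation}\label{eq:phi}
 \Phi([u],[v])=\norm u^2\norm v^2\,\varphi\Bigl(\frac{|u^*v|}{\norm u\norm v}\Bigr),\qquad u,v\ne0.
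\end{equation}

The mixtures \eqref{eq:mixture} have all three representations. The sets
\[
 \Pi(A):=\bigl\{(\sqrt\theta\,A^{1/2}U,\ \sqrt{1-\theta}\,A^{1/2}):U\text{ unitary}\bigr\}
\]
satisfy \eqref{eq:uhlmann} and are orbits of a group of isometries. For the transport form, let $\mu_A$ be the law of $(\sqrt\theta\,A^{1/2}\xi,\sqrt{1-\theta}\,A^{1/2})$ in $\kk^n\oplus\hh_n$, where $\xi$ is a standard Gaussian vector, and use the formula of \citet{olkin}.

\section{Linear lifts}\label{sec:lifts}

We first reduce all the hypotheses to a single finite condition. A fidelity has the \emph{tree property} if, for every finite tree with vertex labels $A_i\in\pp$, there are vectors $x_i$ in a Hilbert space with
\begin{equation}\label{eq:tree}
 \ip{x_i}{x_j}\le F(A_i,A_j),\qquad\text{with equality if $i$ and $j$ are equal or adjacent.}
\end{equation}
This is a conical version of the tree comparison of \citet{lpz}, who introduced it to describe submetries from subsets of Hilbert space. The collinear leaves in the next proof are also a device of theirs.

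\begin{lemma}[Reduction to trees]\label{lem:tree}
The tree property is equivalent to condition \textup{(iii)} of Theorem~\ref{thm:equiv}. It follows from the Uhlmann property, from \textup{(i)}, and from \textup{(ii)}. These implications hold separately on each $\pp_n$.
\end{lemma}

\begin{proof}
Fix a tree. Consider the matrices $Q+R$, where $Q\succeq0$ is real and $R$ is symmetric, entrywise nonnegative, and zero on the diagonal and on the edges. They form a convex cone, which is closed because the diagonal bounds $Q$. Its dual consists of the $S\succeq0$ whose negative entries lie on edges. Condition \eqref{eq:tree} says that $[F(A_i,A_j)]$ belongs to the cone. Since every forest extends to a tree, duality gives the first assertion.

Under \eqref{eq:uhlmann}, choose $x_i\in\Pi(A_i)$ successively along the tree, nearly attaining the supremum on each edge. A limit of the Gram matrices gives \eqref{eq:tree}.

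Under (ii), make the same successive choice in the orbits. Under (i), glue optimal couplings along the tree \citep[Chapter~1]{villani} and view the resulting random vectors as points of an $L^2$ space. In both cases, after passing to a limit if necessary, every labelled finite tree admits points $z_i$ with
\[
 \norm{z_i-z_j}^2\ge d_F(A_i,A_j)^2,\qquad\text{with equality on edges.}
\]
Apply this after attaching to each vertex $i$ two leaves labelled $0$ and $4A_i$. Equality in the triangle inequality shows that the points assigned to $0,A_i,4A_i$ have the form $o_i,\ o_i+x_i,\ o_i+2x_i$, with $\norm{x_i}^2=\tr A_i$. For adjacent $i,j$, the function
\[
 q(s,t):=\norm{o_i+sx_i-o_j-tx_j}^2-d_F(s^2A_i,t^2A_j)^2,\qquad s,t\ge0,
\]
is affine in each variable, nonnegative on $\{0,2\}^2$, and zero at $(1,1)$. Hence $q(0,0)=0$. All the $o_i$ therefore coincide, and the $x_i$ satisfy \eqref{eq:tree}.
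\end{proof}

Until the end of Section~\ref{sec:main}, $F$ is a fidelity with the tree property. Commuting families are flat, and this forces the lifts to be linear in the square root. We use the theorem of \citet{gleason}: for $N\ge3$, a nonnegative function on the unit sphere of $\kk^N$ that has the same sum over every orthonormal basis is of the form $u\mapsto u^*Tu$ with $T\in\hh_N$.

\begin{prop}[Linear lifts]\label{prop:lifts}
There are a Hilbert space $\Hc$ and a nonempty set $\Lc$ of linear isometries $\hh\to\Hc$ such that, for every $L\in\Lc$ and all $a,b\in\pp$,
\begin{equation}\label{eq:lifts}
 \Phi(a,b)=\max_{L'\in\Lc}\ip{La}{L'b}.
\end{equation}
\end{prop}

\begin{proof}
By Tychonoff's theorem applied to Gram kernels, \eqref{eq:tree} can be satisfied on arbitrary infinite trees. We label vertices by square roots. Fix $N\ge3$. Take one vertex, labelled $I:=I_N$, for each finite word $w$ in the alphabet $\pp_N\times\pp_N$. Join $w$ to the longer word $w(a,b)$ by a path whose two interior vertices are labelled $a$ and $b$, in this order. Choose vectors as in \eqref{eq:tree}.

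Let $z$ be the vector at a word $w$. Every element of $\pp_N$ labels some neighbour of $w$. If $x,x'$ are vectors at neighbours labelled $a$ and $cI-a$, where $cI\succeq a$, then expanding the square gives
\[
 \norm{x+x'-cz}^2\le\norm{a+(cI-a)-cI}_2^2=0.
\]
So $x=:\ell(a)$ depends only on $a$, and $\ell(a)=cz-\ell(cI-a)$. If $a$ and $b$ commute, then
\[
 \tr ab\ \ge\ \ip{\ell(a)}{\ell(b)}=c\tr b-\ip{\ell(cI-a)}{\ell(b)}\ \ge\ \tr ab.
\]
Thus $\ell$ preserves inner products on commuting families. Consequently $\ell(\sum_i\alpha_i[u_i])=\sum_i\alpha_i\ell([u_i])$ for every orthonormal basis $(u_i)$ and all $\alpha_i\ge0$. For any vector $y$, Gleason's theorem applies to $u\mapsto\ip y{\ell([u])}+\norm y$ and shows that $a\mapsto\ip y{\ell(a)}$ is linear. Hence $\ell$ extends to a linear map $L_w^N$ on $\hh_N$. This map preserves norms on $\pp_N$, which has interior points, so it is an isometry.

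By construction $\ip{L^N_wa}{L^N_{w'}b}\le\Phi(a,b)$ for $a,b\in\pp_N$, with equality for $w'=w(a,b)$. Now let $w,w'$ be words in $\pp\times\pp$ and let $a,b\in\hh$. The numbers $\ip{L^N_wa}{L^N_{w'}b}$ are defined for large $N$ and bounded. Their limits along a free ultrafilter form a positive semidefinite kernel in $(w,a)$ and $(w',b)$, bilinear in $a$ and $b$. A Gram representation of this kernel gives the required isometries $L_w$.
\end{proof}

We call the elements of $\Lc$ \emph{lifts}. Taking $L'=L$ in \eqref{eq:lifts} shows that $\Phi(a,b)\ge\tr ab$. Large dimension enters through the following estimate.

\begin{lemma}[Averaging over orthogonal states]\label{lem:average}
Let $L,L_1,\dots,L_m\in\Lc$, let $u$ be a unit vector, and let $v_1,\dots,v_m$ be orthonormal. Then
\[
 \frac1m\sum_{k=1}^m\ip{L[u]}{L_k[v_k]}\ge-\frac1{\sqrt m}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:lifts} and (F3), the unit vectors $L_k[v_k]$ have pairwise nonpositive inner products. Their average therefore has norm at most $m^{-1/2}$.
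\end{proof}

\section{Multiplicative fidelities}\label{sec:mult}

Averaging shows that $F(A,B)$ is a convex function of the single matrix $A^{1/2}B^{1/2}$. This step needs neither additivity nor multiplicativity.

\begin{prop}[Dependence on the product]\label{prop:product}
For every $n$ there is a compact set $\Yc_n$ of $n\times n$ matrices with real trace, invariant under unitary conjugation, such that
\[
 \Phi(a,b)=\sigma_n(ab)\quad(a,b\in\pp_n),\qquad\text{where}\quad \sigma_n(X):=\max_{Y\in\Yc_n}\re\tr YX.
\]
\end{prop}

\begin{proof}
Let $\Yc_n$ consist of the matrices $Y$ with real trace for which the bilinear form $\re\tr Yab$ has norm at most one on $\hh_n$ and is at most $\Phi$ on $\pp_n\times\pp_n$. The form vanishes only for imaginary scalar $Y$, so $\Yc_n$ is compact. Given $a_0,b_0\in\pp_n$, we must find $Y\in\Yc_n$ with equality at $(a_0,b_0)$.

Fix $L\in\Lc$ and $N>n$. By \eqref{eq:lifts}, (F1) and compactness, there is a Borel map $U\mapsto L_U\in\Lc$ on the unitary group of $\kk^N$, taking finitely many values, such that
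\[
 \ip{L(Ua_0U^*)}{L_U(Ub_0U^*)}>\Phi(a_0,b_0)-1/N.
\]
Using Haar measure, define $M_N(a,b):=\int\ip{L(UaU^*)}{L_U(UbU^*)}\,dU$ on $\hh_n$. For orthonormal $u,v$, choose unitaries $R_1,\dots,R_{N-1}$ that fix $u$ and make the vectors $R_kv$ orthonormal. Replacing $U$ by $UR_k$ and averaging over $k$, Lemma~\ref{lem:average} gives
\[
 -(N-1)^{-1/2}\le M_N([u],[v])\le0.
\]
A limit point $M$ of the forms $M_N$ has norm at most one, is at most $\Phi$ with equality at $(a_0,b_0)$, and satisfies $M([u],[v])=0$ whenever $u\perp v$.

The description of forms with the last property is known \citep{damm}; we recall a proof. Write $M(a,b)=\tr aT(b)$ with $T$ linear on $\hh_n$, and put $D(b):=T(b)-\frac12(T(I)b+bT(I))$. For complementary projections $P,Q$ we have $QD(P)Q=0$. Since $D(I)=0$, also $PD(P)P=-PD(Q)P=0$. Hence $D(P)=PD(P)+D(P)P$. Applying this to the spectral projections of $b$ and to their pairwise sums gives $D(b^2)=bD(b)+D(b)b$. So $D$ is a derivation of the Jordan algebra $\hh_n$, and such derivations are commutators with skew-Hermitian matrices \citep{faraut}. It follows that $M(a,b)=\re\tr Yab$ for some $Y$. Subtracting an imaginary scalar puts $Y$ in $\Yc_n$.
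\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:mult}}]
By Section~\ref{sec:notation} and Lemma~\ref{lem:tree}, it suffices to show that a multiplicative fidelity with the tree property is $\FU$ or $\FH$. Let $u,w\in\kk^n$ be orthonormal and put $v:=ru+\sqrt{1-r^2}\,w$. Then $\varphi(r)=r\sigma_n(uv^*)$. Since $\sigma_n$ is continuous,
\[
 c:=\lim_{r\downarrow0}\varphi(r)/r=\sigma_n(uw^*).
\]
If $c=0$, every $Y\in\Yc_n$ satisfies $\re w^*Yu\le0$ for all orthonormal $u,w$, so it is a real scalar. Then $\Phi(a,b)$ is a multiple of $\tr ab$, and (F3) gives $F=\FH$.

Suppose $c\ne0$, and let $u,w$ be the standard basis of $\kk^2$. For $a,b\in\pp_n$, multiplicativity gives $\varphi(r)\Phi(a,b)=r\sigma_{2n}(uv^*\otimes ab)$. Dividing by $r$ and letting $r\downarrow0$,
\[
 c\,\Phi(a,b)=\sigma_{2n}\begin{pmatrix}0&ab\\0&0\end{pmatrix}.
\]
Write $ab=W|ab|$ with $W$ unitary. Conjugation by $W^*\oplus I$ replaces the corner by $|ab|$ and leaves $\sigma_{2n}$ unchanged. Therefore $\Phi(a,b)=\Phi(|ab|,I_n)=\norm{ab}_1$.
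\end{proof}

\section{Proof of \texorpdfstring{Theorem~\ref{thm:main}}{Theorem 1.1}}\label{sec:main}

Now let $F$ be additive. We read off $\theta$ from pure states and show that $F$ is at most the corresponding mixture. For the reverse inequality we compose many optimal moves. The best possible average of lifts turns out to be essentially unique, and this lets us rotate the rest of a lift by any prescribed unitary.

\subsection{Local moves and the upper bound}

Additivity allows an optimal move to leave a given subspace untouched.

\begin{lemma}[Local moves]\label{lem:local}
Let $G$ be a finite-dimensional subspace orthogonal to the ranges of $a,b\in\pp$. The maximum in \eqref{eq:lifts} is attained by a lift $L'$ that agrees with $L$ on all Hermitian matrices with range in $G$.
\end{lemma}

\begin{proof}
Let $P$ project onto $G$, and choose $L'$ optimal for $(a+P,b+P)$. The four terms in $\ip{La+LP}{L'b+L'P}$ are at most $\Phi(a,b)$, $0$, $0$ and $\tr P$. By additivity all four bounds are attained. In particular $L'P=LP$. For a projection $Q\preceq P$,
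\[
 \ip{LQ}{L'Q}=\ip{LQ}{LP}-\ip{LQ}{L'(P-Q)}\ge\tr Q,
\]
so $L'Q=LQ$. These projections span the matrices in question.
\end{proof}

Fix a unit vector $e$ and put $V:=e^\perp\subset\kk^\infty$. From now on we keep only the lifts that agree on $[e]$ with one fixed lift. By Lemma~\ref{lem:local}, \eqref{eq:lifts} remains valid for matrices with range in $V$, and the inequality $\ip{La}{L'b}\le\Phi(a,b)$ still holds on all of $\pp$. Each lift defines a real-linear isometry
\[
 \lambda:V\to\Hc,\qquad \lambda u:=\tfrac1{\sqrt2}L(ue^*+eu^*).
\]
We write $\lambda',\lambda_j,\dots$ for the isometries of $L',L_j,\dots$. For a finite-dimensional $G\subset V$, let $\Lc(L,G)$ be the set of lifts that agree with $L$ on Hermitian matrices with range in $G\oplus\kk e$. For such a lift, $\lambda'=\lambda$ on $G$.

\begin{lemma}[Averaging over a sign]\label{lem:sign}
Let $L'\in\Lc(L,G)$, and let $u,v\in V$ be orthogonal to $G$. Suppose that $g,h\in G$, or that $g\in\reals e$ and $h\in\kk e$. Then
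\begin{equation}\label{eq:sign}
 \frac12\sum_\pm\ip{L[u\pm g]}{L'[v\pm h]}
 =\ip{L[u]}{L'[v]}+|h^*g|^2+2\ip{\lambda u}{\lambda'((h^*g)v)}.
\end{equation}
\end{lemma}

\begin{proof}
For arbitrary $g,h\in G\oplus\kk e$, the lifts agree on $[g]$ and $[h]$, so the left side equals
\[
 \ip{L[u]}{L'[v]}+|h^*g|^2+\beta(g,h),\qquad
 \beta(g,h):=\ip{L(ug^*+gu^*)}{L'(vh^*+hv^*)}.
\]
We claim that $\beta(g,h')=0$ whenever $g\perp h'$. For $g\ne0$, choose $h$ with $g^*h=-u^*v$. Then $u\pm g$ is orthogonal to $v\pm(h+th')$ for every real $t$. The expression above, at $(g,h+th')$, is thus nonpositive and affine in $t$ with slope $\beta(g,h')$. This proves the claim.

By definition $\beta(e,ze)=2\ip{\lambda u}{\lambda'(\bar zv)}$ for $z\in\kk$, which settles the second case. If $g,h\in G$ and $z:=g^*h$, then $g+e\perp h-ze$. Expanding $\beta(g+e,h-ze)=0$ and using the claim on the mixed terms gives $\beta(g,h)=\beta(e,ze)$.
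\end{proof}

Take $G=\{0\}$, $g=e$ and $h=-(u^*v)e$. The left side of \eqref{eq:sign} is then nonpositive. Hence, for all lifts and all $u,v\in V$,
\begin{equation}\label{eq:key}
 \ip{L[u]}{L'[v]}\le2\ip{\lambda u}{\lambda'([v]u)}-|u^*v|^2.
\end{equation}
In particular $r^2\le\varphi(r)\le2r-r^2$, and we may define
\begin{equation}\label{eq:theta}
 \theta:=\sup_{0<r<1}\frac{\varphi(r)-r^2}{r-r^2}\in[0,2],\qquad \kappa:=1-\frac\theta2\in[0,1].
\end{equation}
That $\theta\le1$ will be shown at the end.

\begin{prop}[Upper bound]\label{prop:upper}
For all lifts $L,L'$ and all $u,v\in V$,
\begin{equation}\label{eq:separation}
 \norm{\lambda u-\lambda'v}^2\ge\kappa\norm{u-v}^2.
\end{equation}
Moreover, $\Phi(a,b)\le\theta\norm{ab}_1+(1-\theta)\tr ab$ for all $a,b\in\pp$.
\end{prop}

\begin{proof}
Use \eqref{eq:sign} with $g=h=se$, and bound its left side by \eqref{eq:phi} and $\varphi(r)\le\theta r+(1-\theta)r^2$. As $s\to\infty$,
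\begin{multline*}
 s^4+2s^2\ip{\lambda u}{\lambda'v}+O(1)\\
 \le\theta\,|s^2+u^*v|\sqrt{(s^2+\norm u^2)(s^2+\norm v^2)}+(1-\theta)|s^2+u^*v|^2.
\end{multline*}
The terms of order $s^4$ cancel, and those of order $s^2$ give
\begin{equation}\label{eq:separation2}
 2\ip{\lambda u}{\lambda'v}\le2\kappa\re u^*v+(1-\kappa)(\norm u^2+\norm v^2).
\end{equation}
This is \eqref{eq:separation}.

For the second assertion we may assume that $a,b$ act on a finite-dimensional $E\subset V$. Choose $L,L'$ with $\ip{La}{L'b}=\Phi(a,b)$. By \eqref{eq:separation2}, $\ip{\lambda u}{\lambda'v}=\re u^*(\kappa v+Zv)$ on $E$, where $Z$ is real-linear with norm at most $\theta/2$. Summing \eqref{eq:key} over a decomposition $b=\sum_j[v_j]$ gives
\[
 \ip{L[u]}{L'b}\le(1-\theta)u^*bu+2\re u^*Zbu.
\]
Let $\nu:=\dim_\reals\kk$, and let $(f_i)$ be an orthonormal basis of $E$ as a real space. The vectors $u_i:=\nu^{-1/2}a^{1/2}f_i$ satisfy $\sum_i[u_i]=a$. Summing over them,
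\[
 \Phi(a,b)\le(1-\theta)\tr ab+\tfrac2\nu\tr_\reals(Zba)\le(1-\theta)\tr ab+\theta\norm{ab}_1,
\]
because $ba$ has trace norm $\nu\norm{ab}_1$ as a real-linear map.
\end{proof}

\subsection{Means of random lifts}

A \emph{random lift} always takes finitely many values. The next two lemmas identify $\kappa$ as the smallest squared length to which a lift can be reliably shortened by averaging.

\begin{lemma}[Short means exist]\label{lem:short}
Let $G\subset V$ be finite-dimensional, and let $u_1,\dots,u_d\in V$ be orthonormal and orthogonal to $G$. For every lift $L$ and every $\eps>0$ there is a random $L'\in\Lc(L,G)$ such that
\[
 \norm{\ex\lambda'(\zeta u_i)}^2\le\kappa+\eps\qquad\text{for all $i$ and all $\zeta\in\kk$ with $|\zeta|=1$.}
\]
\end{lemma}

\begin{proof}
First let $d=1$ and $u:=u_1$. Choose $r\in(0,1)$ with $\varphi(r)\ge r^2+(\theta-\eps)(r-r^2)$, and a unit vector $f\in V$ orthogonal to $G$ and to $u$. The unit vectors
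\[
 w:=\sqrt{\tfrac{1+r}2}\,f+\sqrt{\tfrac{1-r}2}\,u,\qquad
 v:=\sqrt{\tfrac{1+r}2}\,f-\sqrt{\tfrac{1-r}2}\,u
\]
satisfy $w^*v=r$ and $w-v=\sqrt{2(1-r)}\,u$. Starting from $L_0:=L$, use Lemma~\ref{lem:local} to choose $L_{j+1}\in\Lc(L,G)$ with $\ip{L_j[w]}{L_{j+1}[v]}=\varphi(r)$. Inequality \eqref{eq:key} for the pair $(\zeta w,v)$ reads $\varphi(r)\le2r\ip{\lambda_j(\zeta w)}{\lambda_{j+1}(\zeta v)}-r^2$. Therefore
\[
 \norm{\lambda_j(\zeta w)-\lambda_{j+1}(\zeta v)}^2\le2(1-r)(\kappa+\eps/2).
\]
The sum of these differences over $0\le j<k$ differs from $\sum_{j<k}\lambda_j(\zeta(w-v))$ by a vector of norm at most $2$. For large $k$, a uniform choice among $L_0,\dots,L_{k-1}$ has the required property.

For general $d$, treat the vectors in turn. At step $i$, condition on the current lift and apply the first case with $G$ enlarged by $u_1,\dots,u_{i-1}$. This leaves the earlier means unchanged, and the new bound survives averaging because the norm is convex.
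\end{proof}

For a real-linear map $\mu$ from a finite-dimensional space $E$ to $\Hc$, let $\norm\mu_E^2$ be the average of $\norm{\mu f}^2$ over an orthonormal basis of $E$ as a real space. This is a Hilbert norm, and isometries have norm one.

\begin{lemma}[Means cannot always be shorter]\label{lem:long}
For every $n\ge1$ and $\eps>0$ there are a lift $L_*$ and orthogonal finite-dimensional subspaces $E,G\subset V$, with $\dim E=n$, such that $\norm{\ex\lambda}_E^2\ge\kappa-\eps$ for every random $L\in\Lc(L_*,G)$.
\end{lemma}

\begin{proof}
Suppose not; then $\kappa>\eps$. Choose $\kk$-linear isometries $J_0,J_1:\kk^n\to V$ with orthogonal ranges and put $J(s):=\cos s\,J_0+\sin s\,J_1$. Both $J(s)$ and its derivative $\dot J(s)$ are isometries, and their ranges are orthogonal. Fix $t\in(0,1)$ and $k\ge1$, and set $\delta:=t/k$ and $s_j:=j\delta$. All norms below are $\norm\cdot_{\kk^n}$.

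By our supposition, we can start from any $L_0$ and construct random lifts with
\[
 L_{j+1}\in\Lc(L_j,\ran J(s_j)),\qquad \norm{\ex_j\xi_j}^2<\kappa-\eps,\qquad \xi_j:=\lambda_{j+1}\dot J(s_j),
\]
where $\ex_j$ denotes expectation given $L_0,\dots,L_j$. Put $y_j:=\lambda_jJ(s_j)$. Since $\lambda_{j+1}=\lambda_j$ on $\ran J(s_j)$, we have $y_{j+1}=\cos\delta\,y_j+\sin\delta\,\xi_j$. Hence
\[
 y_k-y_0=(\cos\delta-1)\sum_{j<k}y_j+\sin\delta\sum_{j<k}\ex_j\xi_j+\sin\delta\sum_{j<k}(\xi_j-\ex_j\xi_j).
\]
The terms of the last sum are martingale differences with second moments at most one. Together with \eqref{eq:separation}, this gives
\[
 2\sqrt\kappa\,\sin\frac t2\le\bigl(\ex\norm{y_k-y_0}^2\bigr)^{1/2}\le\frac{t^2}{2k}+t\sqrt{\kappa-\eps}+\frac t{\sqrt k}.
\]
Letting $k\to\infty$, dividing by $t$, and letting $t\downarrow0$ yields a contradiction.
\end{proof}

In the class given by Lemma~\ref{lem:long}, every short mean nearly minimizes a Hilbert norm over a convex set. All short means are therefore nearly equal, which makes their compositions computable.

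\begin{prop}[Realizing products of projections]\label{prop:steer}
For $1\le k\le m$, let $C_k$ be a finite product of orthogonal projections on $\kk^n$, each of which is the identity on a subspace $G_k$. Given $\eta>0$, one can identify $\kk^n$ isometrically with a subspace of $V$ and find jointly distributed random lifts $L$ and $L_k\in\Lc(L,G_k)$ such that, for all $u,v\in\kk^n$,
\begin{equation}\label{eq:steer}
 \bigl|\ex\ip{\lambda u}{\lambda_kv}-\re u^*\bigl(\kappa I+(1-\kappa)C_k\bigr)v\bigr|\le\eta\norm u\norm v.
\end{equation}
\end{prop}

\begin{proof}
Let $0<\eps<1$, take $L_*,E,G$ from Lemma~\ref{lem:long}, and identify $\kk^n$ with $E$. All lifts below belong to $\Lc(L_*,G)$, and their isometries are restricted to $E$. The sign $\approx$ denotes equality up to $O(\sqrt\eps)$, with constants depending only on $n$ and the numbers of factors.

Call a random lift \emph{short} if $\norm{\ex\lambda}_E^2\le\kappa+\eps$. The midpoint of two means is again the mean of a random lift. So if $\mu,\mu'$ are means of short lifts, the parallelogram law gives
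\begin{equation}\label{eq:unique}
 \norm{\mu-\mu'}_E^2\le4(\kappa+\eps)-4(\kappa-\eps)=8\eps.
\end{equation}
By Lemma~\ref{lem:short} there is a short random lift. Take it as $L$, and put $\mu:=\ex\lambda$.

Any unit vector $u\in E$ belongs to an orthonormal basis, so Lemma~\ref{lem:short} and \eqref{eq:unique} give $\norm{\mu u}^2\le\kappa+O(\sqrt\eps)$. On the other hand $\norm\mu_E^2\ge\kappa-\eps$. All eigenvalues of the quadratic form $\norm{\mu u}^2$ are thus close to $\kappa$, that is,
\begin{equation}\label{eq:mu}
 \ip{\mu u}{\mu v}\approx\kappa\re u^*v\qquad\text{as bilinear forms on }E.
\end{equation}

Let $L'$ be any lift in the class and $P$ an orthogonal projection on $E$. Apply Lemma~\ref{lem:short} to an orthonormal basis of $\ker P$, obtaining a random $L''\in\Lc(L',G\oplus\ran P)$. A second application, to an orthonormal basis of $\ran P$ with $G\oplus\ker P$ held fixed, would turn $L''$ into a short lift without changing its mean on $\ker P$. By \eqref{eq:unique}, $\ex\lambda''\approx\mu$ on $\ker P$. Since $\lambda''=\lambda'$ on $\ran P$,
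\[
 \ex\lambda''-\mu\approx(\lambda'-\mu)P.
\]

Starting from $L$, perform this step for the factors of $C_k$ from left to right. The result is a random $L_k\in\Lc(L,G_k)$ with $\ex(\lambda_k\mid L)\approx\lambda C_k+\mu(I-C_k)$. Different values of $k$ may be treated independently given $L$. As $\lambda$ is an isometry with mean $\mu$,
\[
 \ex\ip{\lambda u}{\lambda_kv}\approx\re u^*C_kv+\ip{\mu u}{\mu(I-C_k)v}.
\]
Insert \eqref{eq:mu} and take $\eps$ small.
\end{proof}

\subsection{The lower bound}

To pass from the maps $\lambda$ back to $\Phi$, we need \eqref{eq:key} to be nearly an equality. Lemma~\ref{lem:average} supplies this on average.

\begin{prop}[Lower bound]\label{prop:lower}
If $a,b\in\pp_d$ and $C$ is a finite product of orthogonal projections on $\kk^d$, then
\[
 \Phi(a,b)\ge\theta\re\tr aCb+(1-\theta)\tr ab.
\]
\end{prop}

\begin{proof}
Let $N\ge2$ be a power of two and $m:=N-1$. The nonconstant Walsh functions give $N\times N$ diagonal sign matrices $\Sigma_1,\dots,\Sigma_m$ with $\tr\Sigma_k=0$ and $\tr\Sigma_k\Sigma_l=0$ for $k\ne l$. Put $Q_k^\pm:=(I\pm\Sigma_k)/2$. On $\kk^d\otimes\kk^N$, the matrix
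\[
 C_k:=C\otimes Q_k^++I\otimes Q_k^-
\]
is a product of projections, each of which is the identity on $G_k:=\kk^d\otimes\ran Q_k^-$. Given $\eta>0$, take $L,L_1,\dots,L_m$ from Proposition~\ref{prop:steer}.

Let $\omega$ be uniform on $\{\pm\sqrt{2/N}\}^N$ and independent of the lifts. The vectors $\omega_k^\pm:=Q_k^\pm\omega$ have norm one. The vectors $\Sigma_k\omega$ are pairwise orthogonal and, like $\omega$, have squared norm two. For unit vectors $u,v\in\kk^d$, Lemma~\ref{lem:average} therefore gives
\begin{equation}\label{eq:walsh}
 \frac1m\sum_{k=1}^m\ex\ip{L[u\otimes\omega]}{L_k[v\otimes\Sigma_k\omega]}\ge-\frac4{\sqrt m}.
\end{equation}

Write $u_k:=u\otimes\omega_k^+$ and $v_k:=v\otimes\omega_k^+$. The law of $\omega$ is invariant under changing the sign of $\omega_k^-$. So Lemma~\ref{lem:sign}, with $g=u\otimes\omega_k^-$ and $h=-v\otimes\omega_k^-$, shows that the $k$th expectation in \eqref{eq:walsh} equals
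\[
 \ex\ip{L[u_k]}{L_k[v_k]}+|v^*u|^2-2\,\ex\ip{\lambda u_k}{\lambda_k((v^*u)v_k)}.
\]
Evaluate the last term by \eqref{eq:steer}, conditionally on $\omega$. Since $2\kappa-1=1-\theta$ and $2(1-\kappa)=\theta$, we obtain
\[
 \frac1m\sum_{k=1}^m\ex\ip{L([u]\otimes[\omega_k^+])}{L_k([v]\otimes[\omega_k^+])}
 \ge\theta\re\tr[u]C[v]+(1-\theta)\tr[u][v]-\frac4{\sqrt m}-2\eta.
\]
Sum this over the eigenvectors $u$ of $a$ and $v$ of $b$, weighted by the eigenvalues. The left side becomes an average of terms $\ip{L(a\otimes[\omega_k^+])}{L_k(b\otimes[\omega_k^+])}$, each at most $\Phi(a,b)$ by (F1). The error becomes $(4m^{-1/2}+2\eta)\tr a\tr b$. Let $\eta\downarrow0$ and $N\to\infty$.
\end{proof}

The last ingredient is the familiar fact that closely spaced projections can drag a state along a prescribed path \citep{aharonov}.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
By Section~\ref{sec:notation} and Lemma~\ref{lem:tree}, it suffices to show that an additive fidelity with the tree property is a mixture. Let $a,b\in\pp_n$, and choose a unitary $W$ with $\tr aWb=\norm{ab}_1$. Define isometries $\kk^n\to\kk^{2n}$ by
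\[
 J(s):=\begin{pmatrix}\cos s\,W\\ \sin s\,I\end{pmatrix}\quad(0\le s\le\tfrac\pi2),\qquad
 J(s):=\begin{pmatrix}-\cos s\,I\\ \sin s\,I\end{pmatrix}\quad(\tfrac\pi2\le s\le\pi).
\]
For $\delta:=\pi/(2k)$ we have $J(j\delta)^*J((j+1)\delta)=\cos\delta\,I$. Hence, as $k\to\infty$,
\[
 \prod_{j=0}^{2k}J(j\delta)J(j\delta)^*=(\cos\delta)^{2k}\,(W\oplus0)\longrightarrow W\oplus0.
\]
Proposition~\ref{prop:lower} with $d=2n$ and Proposition~\ref{prop:upper} now give
\[
 \Phi(a,b)=\theta\norm{ab}_1+(1-\theta)\tr ab.
\]

It remains to show that $\theta\le1$. Apply \eqref{eq:tree} to the path labelled by $[u_0],\dots,[u_k]$, where $u_j:=(\cos j\delta,\sin j\delta)^{\mathsf T}$. We obtain unit vectors with consecutive angles $\arccos\varphi(\cos\delta)$, whose endpoints make an angle of at least $\pi/2$. Since $\varphi(\cos\delta)=1-\frac12(2-\theta)\delta^2+O(\delta^4)$,
\[
 \frac\pi2\le k\arccos\varphi(\cos\delta)\longrightarrow\frac\pi2\sqrt{2-\theta}.\qedhere
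\]
\end{proof}

\section{Transport distances and block matrices}\label{sec:applications}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:equiv}}]
Each of the four conditions implies the tree property, by Lemma~\ref{lem:tree}. Sections~\ref{sec:mult} and~\ref{sec:main} used only that property, so $F$ is a mixture \eqref{eq:mixture}. Conversely, mixtures have the Uhlmann property and satisfy (i) and (ii) by Section~\ref{sec:notation}. They satisfy (iii) by Lemma~\ref{lem:tree}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:Dp}}]
The fidelity $F_p$ is multiplicative and has $\varphi(r)=r^p$. For $p\notin\{1,2\}$ it is neither $\FU$ nor $\FH$, so some inequality \eqref{eq:forest} fails, with labels in some $\pp_{n_0}$. By Lemma~\ref{lem:tree}, conditions (i) and (ii) fail on $\pp_n$ for every $n\ge n_0$. The substitution $A\mapsto A^p$ transfers this to $D_p$.

Positive semidefinite block matrices are exactly those with $H_{ij}=X_i^*X_j$. As in \citet{sra} and \citet{vuong}, put $B_i:=X_iX_i^*$. Polar decomposition gives
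\[
 \norm{H_{ij}}_p^p=\norm{B_i^{1/2}B_j^{1/2}}_p^p=F_p(B_i^p,B_j^p).
\]
The block inequalities are therefore the inequalities \eqref{eq:forest} for $F_p$, and they all hold precisely when $p\in\{1,2\}$.
\end{proof}

Monotonicity under channels cannot take the place of additivity or multiplicativity.

\begin{example}[A fidelity outside the classification]\label{ex:max}
For $0<c<1$, let $F:=\max\{\FH,c\FU\}$. This fidelity is monotone under quantum channels, because $\FH$ and $\FU$ are. It is not a mixture, since $\varphi(r)=\max\{r^2,cr\}$. Let $(\delta_U)$ be an orthonormal family indexed by the unitary group of $\kk^n$, and let $\Pi(A)$ consist of the vectors
\[
 x_{A,U}:=\bigl(\sqrt c\,A^{1/2}U,\ \sqrt{1-c}\,A^{1/2}\otimes\delta_U\bigr).
\]
The overlap of $x_{A,U}$ and $x_{B,W}$ is $\FH(A,B)$ if $W=U$, and $c\re\tr U^*A^{1/2}B^{1/2}W$ otherwise. Hence $F$ has the Uhlmann property.
\end{example}

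\begin{rmk}[Fixed dimension]
The proofs use auxiliary spaces of unbounded dimension. They do not determine the smallest $n$ in Corollary~\ref{cor:Dp}. In particular, they leave open whether $(\pp_2,D_p)$ embeds isometrically in a Wasserstein space for $1<p<2$.
\end{rmk}

\section*{AI usage}
The results and the text of this paper were produced by an AI model. The proofs have not been refereed or formally verified.

\end{document}
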